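\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\SRG}{SRG}

\title{\LARGE\bf Identifying Scaled Relative Graphs of Large MIMO Systems:\\ The Worst-Case Number of Frequency-Response Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The scaled relative graph (SRG) of a stable linear time-invariant system is determined by its frequency response. This paper studies how many frequency-response experiments are needed to identify its closure. The systems have $m$ inputs and outputs, gain at most one, and a frequency response of slope at most $r$. Each experiment applies a unit-norm sinusoid and is corrupted by Gaussian noise of unknown covariance and total power at most $\nu^2$. For systems that are reciprocal with a known signature, the worst-case number of adaptive experiments for Hausdorff accuracy $\varepsilon$ is
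\[
\Theta\big(r\,\varepsilon^{-3}(1+\nu^2/\varepsilon)\log m\big),
\]
provided that $\varepsilon$ is below an absolute constant and $m$ exceeds a fixed power of $r(1+\nu)/\varepsilon$. The upper bound is attained by a model-free procedure that returns an outer approximation. The lower bound covers all randomized procedures and already holds for finite impulse response (FIR) systems. Without reciprocity, and for $m$ above a constant multiple of $\log(2r)$, order $mr$ experiments are needed even for noiseless data and a fixed small accuracy. This is the cost of identifying an entire FIR model.
\end{abstract}

\section{Introduction}

Ryu, Hannah, and Yin~\cite{ryu} proposed the scaled relative graph (SRG) as a planar picture of an operator. Chaffey, Forni, and Sepulchre~\cite{chaffey} turned it into a tool for feedback analysis, in which the Euclidean distance between two SRGs serves as a stability margin. Pates~\cite{pates} showed that SRGs of linear operators are hyperbolically convex, and their closures were later described as intersections of annuli~\cite{nauta1,krebbekx}. Nauta and Pates~\cite{nauta2} compute SRGs from input--output trajectories through linear matrix inequalities.

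Shi and Ruiz~\cite{shi} proved that the SRG closure of a stable discrete-time linear time-invariant (LTI) system is the hyperbolic convex hull of its frequency-wise SRGs. They left identification from frequency-response data as future work. For a multiple-input multiple-output (MIMO) system with $m$ channels, one experiment reveals a single product $G(e^{j\theta})v$, so measuring the matrices in their formula takes $m$ experiments per frequency. The SRG, however, is only a planar set. The basic question is whether it can be identified with fewer experiments than the model, and with how many.

Earlier work answers related questions. Wahlberg et al.~\cite{wahlberg} estimated the gain of a scalar system by power iterations, using time reversal to apply the adjoint. Tu et al.~\cite{tu} proved minimax lower bounds for that problem. For a constant matrix accessed through products, there are tight bounds for principal components~\cite{simchowitz}, lower bounds for linear equations~\cite{derezinski}, Krylov estimates of the numerical range~\cite{chen}, guarantees for noisy power iterations~\cite{hardt}, and obstructions caused by a missing transpose~\cite{halikias}. An SRG encodes a whole family of extreme singular values, indexed by a frequency and a real shift. Every experiment carries information about many members of this family, and a lower bound must limit how much work they can share.

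Our main result, Theorem~\ref{thm:main}, concerns reciprocal systems of gain at most one whose frequency response has slope at most $r$. For small $\varepsilon$ and polynomially large $m$, it determines the worst-case number of experiments up to an absolute constant, as $r\varepsilon^{-3}(1+\nu^2/\varepsilon)\log m$. Here $\nu^2$ bounds the noise power, and the worst case includes the noise covariance and the reciprocity signature. Thus, the dependence on $m$ is only logarithmic. On the other hand, no procedure improves in order on treating $r/\varepsilon$ frequencies and $1/\varepsilon$ shifts one pair at a time. Theorem~\ref{thm:nonrec} shows that without reciprocity the cost is at least of order $mr$, for small $\varepsilon$ and $m$ at least logarithmic in $r$.

As in~\cite{simchowitz}, the lower bound hides a random direction in a random matrix. Here the direction is an undamped mode of a lossy unitary loop, present at an unknown frequency and shift. The likelihood ratio of an adaptive experiment is then governed by the determinant of a nearly triangular matrix, and one trace identity limits the total progress toward all candidate modes.

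Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:main} states the results and gives the identification procedure. Section~\ref{sec:examples} constructs the worst-case examples, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
We write $j$ for the imaginary unit and $\overline{\C}_+$ for the closed upper half-plane. For a matrix $M$, the symbols $M^\top$, $M^*$, $\|M\|$, $\|M\|_F$, $\smin(M)$, and $\smax(M)$ denote its transpose, adjoint, spectral norm, Frobenius norm, and extreme singular values. The projection onto a set $\mathcal J$ of coordinates is $\Pi_{\mathcal J}$. Closure, convex hull, and Euclidean Hausdorff distance are written $\mathrm{cl}$, $\mathrm{co}$, and $d_H$. The circular complex Gaussian law is $\mathcal{CN}$. The positive constants $c,C,c_0,\ldots$ and those implied by $O(\cdot)$ are absolute.

\subsection{Systems and Experiments}
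For integers $m,r\ge1$, let $\mathcal G(m,r)$ consist of the real rational, causal, stable $m\times m$ transfer matrices whose frequency response $G_d(\theta):=G(e^{j\theta})$ satisfies
\[
\|G_d(\theta)\|\le1,\qquad \|G_d'(\theta)\|\le r\qquad\text{for all }\theta.
\]
By Bernstein's inequality, this class contains every finite impulse response (FIR) system $\sum_{t=0}^rG_tz^{-t}$ with real coefficients and gain at most one. We call these the FIR members of the class.

A system is \emph{reciprocal} if $G^\top=\Sigma G\Sigma$ for a diagonal matrix $\Sigma$ with entries $\pm1$, called its signature~\cite{willems}. In that case,
\begin{equation}\label{eq:adjoint}
G_d(\theta)^*v=\Sigma\,\overline{G_d(\theta)\Sigma\bar v}.
\end{equation}

An \emph{experiment} selects a frequency $\theta$ and a vector $v\in\C^m$ with $\|v\|\le1$, and returns $G_d(\theta)v+e$. The noise $e$ is drawn afresh each time from a fixed centered Gaussian law. Its covariance is unknown, and $\E\|e\|^2\le\nu^2$ for a known $\nu\ge0$. A \emph{procedure} may be randomized and may choose each experiment using all earlier results.

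\subsection{Scaled Relative Graphs}
For a bounded linear operator $T$ on a Hilbert space,
\[
\SRG(T)=\Big\{z\in\C:\ \Re z=\frac{\Re\langle u,Tu\rangle}{\|u\|^2},\ \ |z|=\frac{\|Tu\|}{\|u\|}\ \text{ for some }u\ne0\Big\}.
\]
A point $z$ generated by $u$ satisfies $|z-\alpha|=\|(T-\alpha I)u\|/\|u\|$ for every real $\alpha$. Let $\cS(G):=\mathrm{cl}\SRG(T_d)$, where $T_d$ is the convolution operator of $G$ on one-sided square-summable sequences.

\begin{definition}
A procedure has accuracy $\varepsilon$ on a class of systems if, for every $G$ in the class and every admissible noise law, it returns a set $\widehat\cS$ with $d_H(\widehat\cS,\cS(G))\le\varepsilon$ with probability at least $2/3$. Let $N_{\rm gen}$ be the least number of experiments that permits accuracy $\varepsilon$ on $\mathcal G(m,r)$. Let $N_{\rm rec}$ be the corresponding number for the reciprocal members of $\mathcal G(m,r)$, when the procedure is told the signature.
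\end{definition}

\subsection{The Beltrami--Klein Map and Annuli}
Let $f_{bk}(z)=(|z|^2-1-2j\Re z)/(1+|z|^2)$. For every stable, square, real rational $G$, \cite[Theorem~1 and Remark~2]{shi} gives
\begin{equation}\label{eq:hull}
f_{bk}(\cS(G))=\mathrm{co}\bigcup_\theta f_{bk}\big(\SRG(G_d(\theta))\big).
\end{equation}
The map $\varphi(z)=(\Re z,|z|^2)$ differs from $f_{bk}$ by a projective transformation with positive denominator. Hence, \eqref{eq:hull} also holds with $\varphi$ in place of $f_{bk}$. For real $\alpha$, the function $|z-\alpha|^2$ is affine in $\varphi(z)$. The minimum and maximum of $|z-\alpha|$ on $\cS(G)$ are therefore
\begin{equation}\label{eq:radii}
\rho_-(\alpha)=\min_\theta\smin(G_d(\theta)-\alpha I),\qquad
\rho_+(\alpha)=\max_\theta\smax(G_d(\theta)-\alpha I).
\end{equation}
We need a quantitative form of the annulus description in~\cite{nauta1,krebbekx}.

\begin{lemma}\label{lem:dist}
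Let $G\in\mathcal G(m,r)$ and $\Delta(z,\alpha):=\dist\big(|z-\alpha|,[\rho_-(\alpha),\rho_+(\alpha)]\big)$. Then
\[
\dist(z,\cS(G))=\sup_{\alpha\in\R}\Delta(z,\alpha).
\]
For $|z|\le1$, the function $\Delta(z,\alpha)$ is $10$-Lipschitz in $\arctan\alpha$.
\end{lemma}

\begin{proof}
The inequality $\ge$ is the triangle inequality. For the converse, assume by symmetry that $z\in\overline\C_+$. Let $0<\rho<\dist(z,\cS(G))$ and $\mathcal B=\{w\in\overline\C_+:|w-z|\le\rho\}$. The set
\[
\varphi(\mathcal B)=\big\{(x,t):\ t\ge x^2,\ \ t-2x\Re z-2\sqrt{t-x^2}\,\Im z+|z|^2\le\rho^2\big\}
\]
is compact and convex, since $\sqrt{t-x^2}$ is concave. It is disjoint from the compact convex set $\varphi(\cS(G))$. A line strictly separates the two sets, and a small perturbation makes this line nonvertical. Thus, for some real $\alpha$, the values of $|w-\alpha|$ on $\mathcal B$ are all below $\rho_-(\alpha)$ or all above $\rho_+(\alpha)$. Moving from $z$ along the line through $\alpha$ gives $|z-\alpha|+\rho<\rho_-(\alpha)$ in the first case and $|z-\alpha|-\rho>\rho_+(\alpha)$ in the second. Hence, $\Delta(z,\alpha)>\rho$.

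For $|z|,|w|\le1$, the derivative of $|z-\alpha|-|w-\alpha|$ in $\alpha$ has modulus at most $2$. For $|\alpha|\ge2$, its modulus is at most $1-\sqrt{1-\alpha^{-2}}\le\alpha^{-2}$. It is therefore bounded by $10/(1+\alpha^2)$. Taking extrema over $w\in\cS(G)$ proves the last claim.
\end{proof}

\section{SRG Identification of Discrete-Time LTI Systems}\label{sec:main}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following statements hold for all $m,r\ge1$ and $\nu\ge0$.

(a) If $0<\varepsilon\le1/2$, then
\[
N_{\rm rec}\le C\,\frac{r}{\varepsilon^3}\Big(1+\frac{\nu^2}{\varepsilon}\Big)\log\frac{mr(1+\nu)}{\varepsilon}.
\]
With probability at least $2/3$, the estimate is within $\varepsilon$ of $\cS(G)$ and also contains it.

(b) If $0<\varepsilon\le c$ and $m\ge(r(1+\nu)/\varepsilon)^C$, then
\[
N_{\rm rec}\ge c\,\frac{r}{\varepsilon^3}\Big(1+\frac{\nu^2}{\varepsilon}\Big)\log m.
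\]
This holds even for the reciprocal FIR members of $\mathcal G(m,r)$, and even if the procedure is told the noise covariance.
\end{theorem}

\begin{theorem}\label{thm:nonrec}
There are absolute constants $c,C>0$ such that $N_{\rm gen}\ge c\,mr$ whenever $0<\varepsilon\le1/25$ and $m\ge C\log(2r)$. This holds even for $\nu=0$ and the FIR members of $\mathcal G(m,r)$.
\end{theorem}

The two bounds of Theorem~\ref{thm:main} agree up to a constant in the range of part~(b). Theorem~\ref{thm:nonrec} is sharp for noiseless FIR systems, since $m(r+1)$ experiments determine such a system by interpolation. The lower bounds are proved in Section~\ref{sec:examples}.

For the upper bound, we run a linear recursion through the plant whose stability depends on whether a singular value crosses a threshold.

\begin{lemma}\label{lem:test}
Let $G$ be reciprocal, let $\alpha\in\R$, and put $B=G_d(\theta)-\alpha I$. Suppose that $0<\delta\le\min\{1,\mu\}$, $\|B\|\le\mu+2$, and $L\ge\log(2m(1+\nu)(1+\mu)/\delta)$. Then
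\begin{equation}\label{eq:testcost}
O\Big(\Big(\frac1\delta+\sqrt{\frac\mu\delta}+\frac{\nu^2}{\delta^2}\Big)L\Big)
\end{equation}
experiments distinguish $\smin(B)\ge\mu+\delta$ from $\smin(B)\le\mu-\delta$, with error probability at most $e^{-L}$. The same holds for $\smax(B)$.
\end{lemma}

\begin{proof}
An input $v$ of any norm can be simulated with $i=\max\{1,\lceil\|v\|^2\rceil\}$ experiments: apply $v/\sqrt i$ each time, add the outputs, and divide by $\sqrt i$. The resulting noise has the original law. Set
\[
W=\begin{bmatrix}\mu I&-B^*\\B&-\mu I\end{bmatrix},\qquad
h=\frac1{2\mu+2},\qquad \eta=\frac{h\sqrt{\mu\delta}}4,\qquad \kappa=3\sqrt{\frac\mu\delta}.
\]
By \eqref{eq:adjoint}, at most $2+\|x\|^2$ experiments produce $Wx+e$, with fresh Gaussian noise satisfying $\E\|e\|^2\le2\nu^2$. Draw $x_0$ uniformly from the sphere of radius $1/\kappa$ in $\C^{2m}$, and iterate
\[
x_t'=x_t+h(Wx_t+e_t),\qquad x_{t+1}=(1-\eta)\big(x_t+h(Wx_t'+e_t')\big)
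\]
for $T=\lceil C_1L/\eta\rceil$ steps. This uses at most $4T+\mathcal E$ experiments, where $\mathcal E=\sum_{t<T}(\|x_t\|^2+\|x_t'\|^2)$.

A singular value decomposition of $B$ splits $W$ unitarily into $2\times2$ blocks $W_\sigma$ with $W_\sigma^2=(\mu^2-\sigma^2)I$ and $\|W_\sigma\|=\mu+\sigma$. In particular, $\|hW\|\le1$, and
\[
x_{t+1}=Ax_t+w_t,\qquad A=(1-\eta)(I+hW+h^2W^2),\qquad \E\|w_t\|^2\le4h^2\nu^2,
\]
with independent centered Gaussian vectors $w_t$.

Suppose first that $\smin(B)\ge\mu+\delta$. Each $W_\sigma$ has eigenvalues $\pm j\omega$, where $\omega^2=\sigma^2-\mu^2$. Splitting a polynomial $f$ into even and odd parts gives
\[
\|f(W_\sigma)\|\le\Big(1+\frac{\mu+\sigma}{\omega}\Big)\max|f(\pm j\omega)|\le\kappa\max|f(\pm j\omega)|.
\]
Since $|1+jy-y^2|\le1$ for real $|y|\le1$, we obtain $\|A^t\|\le\kappa(1-\eta)^t$. The response to $x_0$ thus has energy $O(1/\eta)$. The response of $(x_t,x_t')_{t<T}$ to the noise is a centered Gaussian vector. Because $\kappa h/\eta=12/\delta$, its covariance has trace $O(T\kappa^2h^2\nu^2/\eta)=O(C_1L\nu^2/\delta^2)$ and norm $O(\kappa^2h^2\nu^2/\eta^2)=O(\nu^2/\delta^2)$. By Gaussian concentration, with probability at least $1-e^{-L}$,
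\[
\mathcal E\le\mathcal E_0:=C_2\big(\eta^{-1}+C_1L\nu^2/\delta^2\big),
\]
where $C_2$ does not depend on $C_1\ge1$.

Suppose next that $\smin(B)\le\mu-\delta$. Then $W$ has a real eigenvalue at least $\sqrt{\mu\delta}$, so $A$ has an eigenvalue $\lambda\ge(1-\eta)(1+4\eta)\ge1+2\eta$. Let $a$ be a corresponding unit left eigenvector. Then $a^*x_{T-1}$ is the sum of $\lambda^{T-1}a^*x_0$ and an independent variable. The density of $a^*x_0$ is at most $2m\kappa^2/\pi$. Hence, for large $C_1$,
\[
\Pr(\mathcal E\le\mathcal E_0)\le2m\kappa^2\mathcal E_0\,\lambda^{-2(T-1)}\le e^{-L}.
\]

The test stops and reports the second case as soon as the accumulated energy would exceed $\mathcal E_0$. Otherwise it reports the first case. Its cost is at most $4T+\mathcal E_0$, which is \eqref{eq:testcost}. For $\smax$, replace $W$ by $jW$, which exchanges the two cases.
\end{proof}

\medskip\noindent\emph{Proof of Theorem~\ref{thm:main}(a):}
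Choose $O(r/\varepsilon)$ frequencies with spacing at most $\varepsilon/(4r)$. Choose also $O(1/\varepsilon)$ shifts of modulus $O(1/\varepsilon)$ whose arctangents form an $\varepsilon/20$-net of $(-\pi/2,\pi/2)$.

For each pair $(\theta,\alpha)$, the singular values of $B$ lie in $[\max\{0,|\alpha|-1\},|\alpha|+1]$. If an extreme singular value is known to lie in a subinterval $[a,a+4\delta]$, Lemma~\ref{lem:test} with $\mu=a+2\delta$ confines it to $[a,a+3\delta]$ or to $[a+\delta,a+4\delta]$. Repeat until it is known to within $\varepsilon/8$. The costs \eqref{eq:testcost} form geometric series with total $O((\varepsilon^{-1}+\nu^2\varepsilon^{-2})L)$. Take $L=C\log(mr(1+\nu)/\varepsilon)$. Then all tests succeed with probability at least $2/3$, and the total cost is as claimed.

By \eqref{eq:radii} and the slope bound, extrema over the frequency grid give estimates $\hat\rho_\pm(\alpha)$ within $\varepsilon/4$ of $\rho_\pm(\alpha)$. Return
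\[
\widehat\cS=\big\{|z|\le1:\ \hat\rho_-(\alpha)-\varepsilon/4\le|z-\alpha|\le\hat\rho_+(\alpha)+\varepsilon/4\ \text{ for all chosen }\alpha\big\}.
\]
This set contains $\cS(G)$. Each of its points satisfies $\Delta(z,\alpha)\le\varepsilon/2$ at the chosen shifts, so Lemma~\ref{lem:dist} gives $\dist(z,\cS(G))\le\varepsilon$. \hfill$\blacksquare$

\begin{corollary}
Given a budget of $N$ experiments, put
\[
\varepsilon_N=\Big(\frac{r\log m}{N}\Big)^{1/3}+\Big(\frac{\nu^2r\log m}{N}\Big)^{1/4}.
\]
There are absolute constants $c,C>0$ such that, if $0<\varepsilon_N\le c$ and $m\ge(r(1+\nu)/\varepsilon_N)^C$, the best accuracy on the reciprocal members of $\mathcal G(m,r)$ lies between $c\varepsilon_N$ and $C\varepsilon_N$.
\end{corollary}

\begin{proof}
Apply parts (a) and (b) of Theorem~\ref{thm:main} with a large and a small constant multiple of $\varepsilon_N$, respectively.
\end{proof}

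\section{Worst-Case Examples}\label{sec:examples}

\subsection{A Hidden Mode in a Unitary Loop}
Let $k\ge8$ be an integer, let $d$ be a multiple of $400$, and put $n=kd$. Divide the coordinates of $\C^n$ into an absorbing set $\mathcal A$ of size $d$, a set $\mathcal L$ of $4d$ ports, and the remaining set $\mathcal C$. Subdivide these sets into $400k$ groups of size $d/400$, and let $E=I-\Pi_{\mathcal A}$. The first lemma shows that absorption keeps a random loop away from singularity.

\begin{lemma}\label{lem:gap}
Let $R$ be diagonal, zero on $\mathcal A$, and unimodular elsewhere. Let $V$ be a Haar-distributed unitary matrix. With probability at least $1-(400k)^2e^{-d/50}$, the matrix $V-R$ is invertible and every block of its inverse between two groups has norm at most $3$.
\end{lemma}

\begin{proof}
Multiplying by a diagonal unitary matrix, we may assume that $R=E$. Fix two groups and let $\mathcal J$ be their union with $\mathcal A$ removed. Partition $V$ according to $\mathcal A\cup\mathcal J$ and its complement. Almost surely, $I-V_{22}$ is invertible, and the Schur complement of $V-E$ onto the first block is $\widehat V-\Pi_{\mathcal J}$, where
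\[
\widehat V=V_{11}+V_{12}(I-V_{22})^{-1}V_{21}.
\]
For $x_2=(I-V_{22})^{-1}V_{21}x_1$, we have $V(x_1,x_2)=(\widehat Vx_1,x_2)$, so $\widehat V$ is unitary. It is Haar distributed by left invariance, as in~\cite{neretin}.

For fixed unit vectors $a,b$ supported on $\mathcal J$, we have $\Pr(|a^*\widehat Vb|>1/4)\le(15/16)^d$. Take $1/4$-nets of size $9^{2|\mathcal J|}$ for $a$ and $b$, and recall that $|\mathcal J|\le d/200$. It follows that $\|\Pi_{\mathcal J}\widehat V\Pi_{\mathcal J}\|\le1/2$ except with probability $9^{d/50}(15/16)^d\le e^{-d/50}$. In that event, $\|(\widehat V^*\Pi_{\mathcal J})^t\|\le2^{1-t}$ for $t\ge1$, so $\|(\widehat V-\Pi_{\mathcal J})^{-1}\|\le3$. This inverse contains the required block. A union bound finishes the proof.
\end{proof}

Let $Q_1,\ldots,Q_D$ be diagonal matrices that are unimodular on $\mathcal L$ and zero elsewhere. Assume that
\begin{equation}\label{eq:orth}
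\tr(Q_i^*Q_{i'})=0\qquad(i\ne i'),
\end{equation}
and put $R_i=\Pi_{\mathcal C}+Q_i$. A \emph{query of noise level} $\varsigma\ge0$ selects $v$ with $\|v\|\le1$ and asks for $Vv+\varsigma g$ or $V^*v+\varsigma g$, with fresh $g\sim\mathcal{CN}(0,I/n)$.

\begin{proposition}\label{prop:hidden}
Let $c_0=1/12000$, and let $n$ exceed an absolute constant. Suppose that
\[
\max\{k,D,q,1+\varsigma^2\}\le n^{0.01},\qquad q\le c_0Dk(1+\varsigma^2)\log n.
\]
Consider a randomized adaptive test that makes $q$ queries and accepts a Haar-distributed $V$ with probability at least $0.6$. For every $\delta>0$, there is a unitary $V$ with $\min_i\smin(V-R_i)\le\delta$ that the test accepts with probability greater than $1/2$.
\end{proposition}

\begin{proof}
Let $V$ be Haar distributed. Put $p=n-d$ and $\gamma=n/p=k/(k-1)$. All $o(1)$ terms are uniform as $n\to\infty$.

\emph{Step 1: The record of the test.}
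For each $V$, the vector $Vv+\varsigma g$ has the same law as $V(v+\varsigma g)$, and likewise for $V^*$. Generate the answers in the latter way, and include the vectors $g_t$ and the random seed in the record.

If query $t$ uses $V$, project $v_t+\varsigma g_t$ onto the orthogonal complement of $x_1,\ldots,x_{t-1}$, normalize it to obtain $x_t$, and set $y_t=Vx_t$. If the projection vanishes, use any unit vector in that complement. We call $x_t$ \emph{chosen} and $y_t$ \emph{fresh}. For a query to $V^*$, exchange the roles of $x$ and $y$. This yields matrices $X,Y$ with $q$ orthonormal columns and $VX=Y$, which we also record. By Haar invariance and induction, $V$ given the record is uniform on $\{V:VX=Y\}$. In particular, each fresh vector is conditionally uniform on the unit sphere of a subspace of codimension less than $q$.

Embed $x_t$ as $(x_t,0)$ and $y_t$ as $(0,y_t)$ in $\C^{2n}$. Let $U$ and $F$ have the chosen and fresh vectors as columns, so that $[U\ F]$ has orthonormal columns. Let $\Xi$ have columns $g_t$, each placed in the same half as the $t$th chosen vector. Define
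\[
M_0=\begin{bmatrix}\gamma E-I&\gamma\Pi_{\mathcal C}\\\gamma\Pi_{\mathcal C}&\gamma E-I\end{bmatrix},\qquad
M_i=\gamma\begin{bmatrix}0&Q_i^*\\Q_i&0\end{bmatrix}\quad(1\le i\le D).
\]
For these matrices and their pairwise products, the two diagonal blocks have the same trace, which we denote by $n\tau(\cdot)$. Using \eqref{eq:orth}, we find $\tau(M_i)=0$ and $\tau(M_iM_{i'})=0$ for distinct $i,i'\ge0$, and
\begin{equation}\label{eq:traces}
\tau(M_0^2)=\gamma-1+\gamma^2\Big(1-\frac5k\Big)\le1-\frac2k,\qquad
\tau(M_i^2)=\frac{4\gamma^2}k\le\frac6k\quad(i\ge1).
\end{equation}

Let $A_i$ be the strictly lower triangular part of $U^*M_iF$. Let $\Lambda$ be the lower triangular part of $U^*\Xi$, including the diagonal. For $0\le i,i'\le D$, every entry of
\begin{equation}\label{eq:errors}
\begin{gathered}
F^*M_iF,\qquad F^*M_iM_{i'}F-\tau(M_iM_{i'})I,\qquad U^*M_iF-A_i,\\
\Xi^*M_iF,\qquad \Xi^*\Xi-I,\qquad U^*\Xi-\Lambda
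\end{gathered}
\end{equation}
has mean square $O(1/n)$. Indeed, a nonzero entry is of one of two kinds. It may be the inner product of a fresh vector, or of $g_t$, with an earlier vector of bounded mean square norm. Otherwise it is a bounded quadratic form in one such vector, with conditional variance $O(1/n)$ and bias $O(q/n)$. The same mean square bound holds for $v_t^*\Pi_tg_t$ and $\|\Pi_tg_t\|^2-1$, where $\Pi_t$ is the projection used in query $t$.

There are $O(D^2q^2)$ of these quantities. By Markov's inequality, the sum of their squared moduli is at most $n^{-0.9}$ with probability $1-o(1)$. Fix such a record in Steps 2 and 3. Then
\begin{equation}\label{eq:diag}
|\Lambda_{tt}|^2\ge\frac{\varsigma^2}{1+\varsigma^2}-O(n^{-0.4}).
\end{equation}
This is trivial for $\varsigma=0$. Otherwise it follows from $\Lambda_{tt}=(v_t^*\Pi_tg_t+\varsigma\|\Pi_tg_t\|^2)/\|\Pi_t(v_t+\varsigma g_t)\|$ and $\|v_t\|\le1$.

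\emph{Step 2: Little progress toward most candidates.}
Let $\vartheta=1-n^{-0.3}$. By \eqref{eq:traces} and \eqref{eq:errors}, the matrix
\[
\big[\,M_0F,\ \sqrt{k/12}\,M_1F,\ \ldots,\ \sqrt{k/12}\,M_DF,\ \vartheta\Xi\,\big]
\]
has squared norm at most $1-n^{-0.3}$. Multiply it by $U^*$ and discard the errors in \eqref{eq:errors}, whose total norm is $O(n^{-0.4})$. The result is still a contraction, so
\begin{equation}\label{eq:row}
A_0A_0^*+\frac k{12}\sum_{i=1}^DA_iA_i^*+\vartheta^2\Lambda\Lambda^*\preceq I.
\end{equation}
The matrix $K=(I-A_0)^{-1}$ is lower triangular with unit diagonal, and $\|K\|\le q$. Since $KA_0=K-I$,
\[
\tr K(I-A_0A_0^*)K^*=\tr(K+K^*-I)=q.
\]
Also, $K\Lambda$ has the same diagonal as $\Lambda$. Thus, \eqref{eq:diag} and \eqref{eq:row} give
\begin{equation}\label{eq:budget}
\frac k{12}\sum_{i=1}^D\|KA_i\|_F^2\le q-\vartheta^2\sum_t|\Lambda_{tt}|^2\le\frac{2q}{1+\varsigma^2}.
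\end{equation}
Hence, at least $0.9D$ indices satisfy $\|KA_i\|_F^2\le0.02\log n$. Call these indices \emph{good}.

We now use Carleman's inequality~\cite{carleman}: a strictly triangular matrix $M$ satisfies
\[
\|(I-M)^{-1}\|^2\le\exp(1+\|M\|_F^2).
\]
To see this, note that the squared singular values of $I-M$ have product $1$ and sum $q+\|M\|_F^2$, and apply $x\le e^{x-1}$ to all but the smallest. For every good $i$, it follows that
\begin{equation}\label{eq:resolvent}
\|(I-A_0-A_i)^{-1}\|=\|(I-KA_i)^{-1}K\|\le2n^{0.02}.
\end{equation}

\emph{Step 3: The likelihood ratio.}
Let $u$ be uniform on the unit sphere of $\operatorname{ran}E$, independently of everything else. Let $\mathrm{cap}_\delta$ be the normalized measure of a cap of chordal radius $\delta$ on the unit sphere of $\C^n$. Then
\[
f_{i,\delta}(V)=\mathrm{cap}_\delta^{-1}\Pr\nolimits_u\big(\|Vu-R_iu\|\le\delta\big)
\]
is a probability density with respect to Haar measure. It vanishes unless $\smin(V-R_i)\le\delta$. Let $L_{i,\delta}$ be its conditional expectation given the record. We claim that
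\begin{equation}\label{eq:claim}
\liminf_{\delta\to0}L_{i,\delta}\ge1-o(1)\qquad\text{for every good }i.
\end{equation}

Put $Z=\sqrt\gamma\,[E\ \ R_i^*]$, so that $Z^*Z=I+M_0+M_i$. Set $\Phi=ZF$ and $\Gamma=ZU$. By \eqref{eq:errors}, $\Phi^*\Phi=I+O(n^{-0.4})$ and $\Gamma^*\Phi=A_0+A_i+O(n^{-0.4})$. With the isometry $\Phi_0=\Phi(\Phi^*\Phi)^{-1/2}$, define
\[
J=(\Phi-\Gamma)^*\Phi_0=I-A_0-A_i+O(n^{-0.4}).
\]
Since $\det(I-A_0-A_i)=1$, inequality \eqref{eq:resolvent} yields
\begin{equation}\label{eq:J}
\|J^{-1}\|\le3n^{0.02},\qquad |\det J|=1+O(qn^{-0.38})=1+o(1).
\end{equation}

Let $\zeta$ be uniform on the unit sphere of $\C^n$. Then $Y^*\zeta$ has density
\[
h(y)=\frac{(n-1)!}{\pi^q(n-q-1)!}(1-\|y\|^2)^{n-q-1}.
\]
Given $u$ and the record, $Vu$ is distributed as $\zeta$ conditioned on $Y^*\zeta=X^*u$. Write $b=R_iu$ and $w=X^*u-Y^*b$. Bayes' rule gives
\begin{equation}\label{eq:bayes}
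L_{i,\delta}=\E_u\frac{\chi_\delta(b,w)}{h(X^*u)},
\end{equation}
where $\chi_\delta(b,\cdot)$ is the density of $Y^*(\zeta-b)$ given $\|\zeta-b\|\le\delta$. If $\|Y^*b\|<1$, then $Y^*$ maps the tangent space of the sphere at $b$ onto $\C^q$. After magnification by $1/\delta$, the cap converges to the unit ball of this tangent space. Hence, as $\delta\to0$ and $b'\to b$, the functions $\delta^{2q}\chi_\delta(b',\delta\,\cdot)$ converge locally uniformly to a continuous probability density on $\C^q$.

To evaluate \eqref{eq:bayes}, write
\[
u=\frac{\Phi_0\xi+a}{\sqrt{1+\|\xi\|^2}}.
\]
Here $a$ is uniform on the unit sphere of the orthogonal complement of $\operatorname{ran}\Phi$ in $\operatorname{ran}E$. The vector $\xi\in\C^q$ is independent of $a$, with density $\frac{(p-1)!}{\pi^q(p-q-1)!}(1+\|\xi\|^2)^{-p}$. Up to the signs of its entries,
\[
\sqrt\gamma\,w=(\Phi-\Gamma)^*u=\frac{J\xi-\Gamma^*a}{\sqrt{1+\|\xi\|^2}}.
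\]
Thus, $w$ vanishes at $\xi_a=J^{-1}\Gamma^*a$. With $\omega=\|\xi_a\|^2$, the real Jacobian of $\xi\mapsto w$ at this point is $\gamma^{-q}|\det J|^2(1+\omega)^{-q}$. At the same point, $Y^*b=X^*u=\gamma^{-1/2}\Phi^*u$, and so
\[
\psi:=\|X^*u\|^2=\frac{1+O(n^{-0.4})}{\gamma}\,\frac{\omega}{1+\omega}<1.
\]
Substitute $\xi=\xi_a+\delta\xi'$ in \eqref{eq:bayes} and apply Fatou's lemma. This gives
\begin{equation}\label{eq:lr}
\liminf_{\delta\to0}L_{i,\delta}\ge\frac1{|\det J|^2}\prod_{t=1}^q\frac{1-t/p}{1-t/n}\ \E_a\big[(1+\omega)^{-(p-q)}(1-\psi)^{-(n-q-1)}\big].
\end{equation}
The factors before the expectation equal $1-o(1)$. Since $(n-q-1)/\gamma\ge p-q-1$, the logarithm of the bracket is at least
\[
-(p-q)\omega+(n-q-1)\psi\ge-O(n^{0.6})\,\omega-O(n)\,\omega^2.
\]
By \eqref{eq:J}, $(\E_a\omega^2)^{1/2}=O(\|J^{-1}\Gamma^*\|_F^2/n)=O(n^{-0.95})$. Jensen's inequality in \eqref{eq:lr} now proves \eqref{eq:claim}.

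\emph{Step 4: Conclusion.}
If $V$ is drawn with density $D^{-1}\sum_if_{i,\delta}$, the acceptance probability equals the Haar expectation $\E[\mathbf 1_{\rm accept}D^{-1}\sum_iL_{i,\delta}]$. By \eqref{eq:claim} and Fatou's lemma, its lower limit as $\delta\to0$ is at least $0.9\cdot0.6-o(1)>1/2$. For every sufficiently small $\delta$, some $V$ with positive density is therefore accepted with probability greater than $1/2$.
\end{proof}

\subsection{A Reciprocal MIMO Plant}
We now prove Theorem~\ref{thm:main}(b). The ports are closed through long delay chains, so that the candidates $R_i$ occur at different frequencies and real shifts.

\emph{Step 1: The candidates.}
Let $\ell$ be a large multiple of $8$, let $k\in\{8,\ell\}$, and put $s=k/\ell$. Let $d$ be a multiple of $400r\ell^2$. Give each port $l\in\mathcal L$ an integer label $(a_l,b_l)$ with $0\le a_l<r\ell$ and $0\le b_l<\ell$, using all labels equally often. For $|z|=1$ and real $\alpha$, let $R(z,\alpha)$ be diagonal with entries $0$ on $\mathcal A$, $1$ on $\mathcal C$, and
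\[
z^{-a_l}\Big(\frac{1+j\alpha}{1-j\alpha}\Big)^{b_l}\qquad\text{at }l\in\mathcal L.
\]
Let $R_1,\ldots,R_D$ be its values at the $D=r\ell^2/8$ points
\[
z=e^{2\pi ja/(r\ell)},\quad\alpha=\tan(\pi b/\ell),\qquad a=0,\ldots,r\ell-1,\quad b=0,\ldots,\ell/8-1.
\]
These shifts satisfy $|\alpha|\le1/2$. Orthogonality of characters gives \eqref{eq:orth}.

\emph{Step 2: Reduction of the degree.}
Write $a_l=\sum_{t=1}^\ell a_{l,t}$ with integers $0\le a_{l,t}\le r$. Besides $x\in\C^n$, introduce variables $w_{l,t}$ for $l\in\mathcal L$ and $1\le t\le2\ell$, and abbreviate $w_{l,0}=\sqrt s\,x_l$. Let $w_{\rm end}\in\C^n$ have entries $w_{l,2\ell}$ on $\mathcal L$ and zero elsewhere. Define a square matrix $P(z,\alpha)$, acting on $(x,w)$, by the first block row
\[
s(V-\Pi_{\mathcal C})x-\sqrt s\,w_{\rm end}
\]
and the chain rows
\[
\begin{cases}
w_{l,t}-z^{-a_{l,t}}w_{l,t-1},&1\le t\le\ell,\\
(1-j\alpha)w_{l,t}-(1+j\alpha)w_{l,t-1},&\ell<t\le\ell+b_l,\\
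w_{l,t}-w_{l,t-1},&\ell+b_l<t\le2\ell.
\end{cases}
\]
Then $P=P_0(z)+\alpha P_1$, where $P_0$ has degree at most $r$ in $z^{-1}$, $\|P_0(z)\|\le2$, and $\|P_1\|\le2$. Setting the chain rows to zero turns the first block row into $s(V-R(z,\alpha))x$. Hence,
\begin{equation}\label{eq:upperP}
\smin(P(z,\alpha))\le\smin(V-R(z,\alpha)).
\end{equation}

Suppose that the conclusion of Lemma~\ref{lem:gap} holds at $(z,\alpha)$, and let $P(x,w)=(f,g)$ with $\|(f,g)\|\le1$. Solving the chains shows that $w_{l,t}$ is a unimodular multiple of $\sqrt s\,x_l$, up to an error of at most $\sqrt{2\ell}\,\|g_l\|$. Therefore,
\[
s(V-R)x=f+\sqrt s\,e,
\]
where $e$ is supported on the $1600$ groups of $\mathcal L$ and $\sqrt s\,\|e\|\le\sqrt{2k}$. Every group of $x$ thus has norm $O(\sqrt k/s)$. It follows that
\[
\|x\|=O(k/s)=O(\ell),\qquad \|w\|\le\sqrt{2k}\,\|\Pi_{\mathcal L}x\|+2\ell=O(\ell).
\]
The matrix $P$ is $r$-Lipschitz in $\theta$ and $2$-Lipschitz in $\alpha$. Apply Lemma~\ref{lem:gap} on a net of $O(r\ell^2)$ points. For Haar-distributed $V$ and large $\ell$, with probability at least $0.99$,
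\begin{equation}\label{eq:lowerP}
\smin(P(z,\alpha))\ge c_1/\ell\qquad\text{for all }|z|=1,\ |\alpha|\le1/2.
\end{equation}

\emph{Step 3: Making $\alpha$ a shift.}
Let $S$ be the cyclic shift on $\C^\ell$ with $S^{-1}e_t=e_{t+1}$, where $e_0,\ldots,e_{\ell-1}$ is the standard basis. Then $e_2^\top(S-\alpha I)^{-1}e_0=\alpha/(1-\alpha^\ell)$. Define
\[
H(z)=\begin{bmatrix}P_0(z)&-(I+P_1)\otimes e_2^\top\\I\otimes e_0&I\otimes S\end{bmatrix}.
\]
This is a complex FIR system of degree at most $r$ and gain at most $5$. For $|\alpha|\le1/2$, the lower right block of $H-\alpha I$ has an inverse of norm at most $2$. Its Schur complement is
\[
P(z,\alpha)+\frac{\alpha^{\ell+1}}{1-\alpha^\ell}(I+P_1),
\]
and the last term has norm at most $3\cdot2^{-\ell}$. The block inversion formula gives
\begin{equation}\label{eq:H}
c_2\min\{1,\smin(P)-3\cdot2^{-\ell}\}\le\smin(H-\alpha I)\le\smin(P)+3\cdot2^{-\ell}.
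\end{equation}

\emph{Step 4: Real coefficients and reciprocity.}
Write $H=H_1+jH_2$ with real coefficients, and set
\[
H_\R=\begin{bmatrix}H_1&-H_2\\H_2&H_1\end{bmatrix},\qquad G=\diag\big(H_\R/5,\ H_\R^\top/5,\ I\big).
\]
The first two blocks occupy at most $72\ell^2d$ channels, and the identity fills the rest. Transposition acts on $G$ as the swap of the first two blocks. An orthogonal change of coordinates diagonalizes this swap, so $G$ becomes a reciprocal FIR member of $\mathcal G(m,r)$ for every unitary $V$.

The system $H_\R$ is similar, through a constant unitary matrix, to $\diag(H(z),\overline{H(\bar z)})$. Hence, for the segment $\mathcal I=[-0.1,0.1]$, equation \eqref{eq:radii} gives
\begin{equation}\label{eq:margin}
\min\{0.9,\dist(\cS(G),\mathcal I)\}=\min\Big\{0.9,\ \tfrac15\min_{|z|=1,\,|\alpha|\le1/2}\smin(H(z)-\alpha I)\Big\}.
\end{equation}

In fixed unitary coordinates, $G$ depends on $V$ only through four constant diagonal blocks, equal to $s/5$ times $V$, $\bar V$, $V^\top$, and $V^*$. Place independent noise $\mathcal{CN}(0,\nu^2I/(25n))$ on the outputs of each of these blocks, and no noise elsewhere. The total power is at most $\nu^2$. One experiment can then be simulated by four queries of noise level $\varsigma=\nu/s$.

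\emph{Step 5: The reduction.}
Take $\ell=8\lfloor c_3/\varepsilon\rfloor$ with $c_3$ small, and let $\varepsilon$ be small enough that $\ell$ is large. By \eqref{eq:upperP}--\eqref{eq:margin}, two statements hold:
\begin{itemize}
\item If $V$ is Haar distributed, then $\dist(\cS(G),\mathcal I)\ge4\varepsilon$ with probability at least $0.99$.
\item If $\min_i\smin(V-R_i)\le\varepsilon$, then $\dist(\cS(G),\mathcal I)\le\varepsilon$.
\end{itemize}
Let $d$ be the largest multiple of $400r\ell^2$ with $72\ell^2d\le m$. If the exponent $C$ in the theorem is large enough, then $n\ge\sqrt m$ and $Dk(1+\varsigma^2)\log n\le n^{0.01}$.

Given a procedure of accuracy $\varepsilon$ that uses $N$ experiments, accept when $\dist(\widehat\cS,\mathcal I)\ge3\varepsilon$. This test accepts a Haar-distributed $V$ with probability at least $0.66$. It accepts each $V$ of the second kind with probability at most $1/3$. Proposition~\ref{prop:hidden} therefore forces
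\[
4N>c_0\,\frac{r\ell^2}{8}\,k\Big(1+\frac{\nu^2\ell^2}{k^2}\Big)\log n.
\]
The choice $k=\ell$ gives $N\ge c\,r\varepsilon^{-3}\log m$, and $k=8$ gives $N\ge c\,\nu^2r\varepsilon^{-4}\log m$. Together, these prove Theorem~\ref{thm:main}(b). \hfill$\blacksquare$

\begin{remark}
The proof only asks whether the SRG is within $\varepsilon$ of a fixed real segment or at least $4\varepsilon$ away from it. Thus, in the range of Theorem~\ref{thm:main}(b), a single separation test costs as much as the whole SRG. Moreover, $V$ enters only the feedthrough term. The lower bound therefore also holds for the total number of samples in time-domain experiments, including closed-loop ones, if each sample obeys the same input and noise bounds.
\end{remark}

\subsection{A Nonreciprocal MIMO Plant}
We finally prove Theorem~\ref{thm:nonrec}. Let $n=\lfloor m/2\rfloor$ and $E_\theta=r^{-1/2}(e^{-jt\theta})_{t=0}^{r-1}\otimes I_n$. The ranges of the isometries $E^{(i)}:=E_{2\pi i/r}$, $1\le i\le r$, form an orthogonal decomposition of $\C^{nr}$. A matrix $W\in\C^{n\times nr}$ defines the FIR system $H(e^{j\theta})=n^{-1/2}WE_\theta$. Compare the two laws
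\[
W=Z,\qquad W=Z+12\,a(E^{(i)}b)^*.
\]
Here $Z$ has independent $\mathcal{CN}(0,1)$ entries, $a$ is a uniform unit vector, $b\sim\mathcal{CN}(0,I_n)$, and $i$ is uniform, all independently.

For $n\ge C\log(2r)$, the standard Gaussian norm bound gives $\|ZE_\theta\|\le3\sqrt n$ at $8r$ equally spaced frequencies with probability at least $0.99$. By Bernstein's inequality, the gain of $H$ under the first law is then at most $5$. Under the second law, it lies in $[6.5,18]$ with probability at least $0.98$. Put $G=H_\R/18$, with a zero channel added if $m$ is odd. One experiment amounts to two products with $W$. By \eqref{eq:radii}, an SRG estimate of accuracy $1/25$ distinguishes these two gain ranges. It thus suffices to show that, for $q\le c\,nr$ products, the two records are within $0.04$ in total variation.

We may assume that the query vectors $x_1,\ldots,x_q$ are orthonormal, so the vectors $Zx_t$ are independent standard Gaussians. Reveal each answer as the increment of a process $y$ over a unit time interval. Under the first law, $y$ is a standard complex Brownian motion. Under the second law, it has drift $12\,ab^*v$, where $v=E^{(i)*}x_t$ during the $t$th interval. All probabilities below refer to the first law.

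Fix $i$, and put $M=\int dy\,v^*$ and $\Gamma_i=\int vv^*dt\preceq I$. With $12$ replaced by a parameter $\lambda$, Girsanov's formula and integration over $b$ give the likelihood martingale
\[
L_i^\lambda=\frac{\E_a\exp(a^*K_\lambda a)}{\det(I+\lambda^2\Gamma_i)},\qquad K_\lambda=M(\lambda^{-2}I+\Gamma_i)^{-1}M^*.
\]
Let $\kappa$ be a small constant. Stop at time $q$, or earlier if $\tr\Gamma_i$ reaches $\kappa n$ or $L_i^{24}$ reaches $100$. The last event has probability at most $0.01$ by the maximal inequality.

For a unit vector $e$, we have $\Pr(|e^*a|^2\ge x)=(1-x)^{n-1}$. Before stopping, it follows that
\[
e^{x\|K_{24}\|}(1-x)^{n-1}\le100\,e^{576\kappa n}\qquad(0<x<1).
\]
Taking $x=\sqrt\kappa$ gives $\|K_{24}\|\le(1+O(\sqrt\kappa))n+O(\kappa^{-1/2})$. Since $\Gamma_i\preceq I$, we also have $K_{12}\preceq\frac{577}{580}K_{24}$. Thus, $\|K_{12}\|\le0.997n$ for small $\kappa$ and large $n$.

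Let $\langle\cdot\rangle$ denote the posterior expectation for $\lambda=12$. The posterior density of $a$ is proportional to $\exp(a^*K_{12}a)$, so $\langle aa^*\rangle$ is diagonal in an eigenbasis of $K_{12}$. For a unit eigenvector $e$ with eigenvalue $\mu$, the density of $x=|e^*a|^2$ is $e^{\mu x}(1-x)^{n-2}$ times a nonincreasing function. Hence, $x$ is stochastically smaller than an exponential variable of rate $n-2-\mu$, and $\|\langle aa^*\rangle\|=O(1/n)$. The posterior mean drift is
\[
\hat s=12\langle ab^*\rangle v=144\,\langle aa^*\rangle M(I+144\,\Gamma_i)^{-1}v.
\]
Because $\|12M(I+144\,\Gamma_i)^{-1}\|^2\le\|K_{12}\|\le n$, it satisfies $\|\hat s\|^2=O(\|v\|^2/n)$.

Consequently, $\int\|\hat s\|^2dt=O(\kappa)$ up to the stopping time. It\^o's formula gives $d\log L_i^{12}=2\Re(\hat s^*dy)-\|\hat s\|^2dt$. For small $\kappa$, we therefore have $L_i^{12}\ge0.99$ at the stopping time with probability at least $0.99$. At time $q$,
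\[
\E(1-L_i^{12})_+\le0.03+\Pr(\tr\Gamma_i\ge\kappa n),\qquad\sum_{i=1}^r\tr\Gamma_i=q.
\]
If $q\le\kappa nr/100$, averaging over $i$ bounds the total variation distance by $0.04$. \hfill$\blacksquare$

\section{Conclusions}\label{sec:concl}
For reciprocal discrete-time LTI systems of gain at most one and slope at most $r$, identifying the SRG closure takes order $r\varepsilon^{-3}(1+\nu^2/\varepsilon)\log m$ frequency-response experiments in the worst case, when $\varepsilon$ is small and $m$ is polynomially large. Without reciprocity, and under the assumptions of Theorem~\ref{thm:nonrec}, the SRG of a noiseless FIR system is as expensive as its model.

The reciprocal lower bound needs a large power of $r(1+\nu)/\varepsilon$ channels, an indefinite signature, and noise concentrated on part of the outputs. The sharp cost for moderate $m$, for symmetric systems, and for spatially white noise remains open.

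\begin{thebibliography}{99}
\bibitem{ryu} E.~K. Ryu, R.~Hannah, and W.~Yin, ``Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry,'' \emph{Math. Program.}, vol.~194, 2022.
\bibitem{chaffey} T.~Chaffey, F.~Forni, and R.~Sepulchre, ``Graphical nonlinear system analysis,'' \emph{IEEE Trans. Autom. Control}, vol.~68, 2023.
\bibitem{pates} R.~Pates, ``The scaled relative graph of a linear operator,'' arXiv:2106.05650, 2021.
\bibitem{nauta1} T.~Nauta and R.~Pates, ``Computable characterisations of scaled relative graphs of closed operators,'' arXiv:2511.08420, 2025.
\bibitem{krebbekx} J.~P.~J. Krebbekx, E.~Baron-Prada, R.~T\'oth, and A.~Das, ``Computing the hard scaled relative graph of LTI systems,'' arXiv:2511.17297, 2025.
\bibitem{nauta2} T.~Nauta and R.~Pates, ``Computing scaled relative graphs of discrete-time LTI systems from data,'' arXiv:2603.05239, 2026.
\bibitem{shi} G.~Shi and F.~Ruiz, ``Computing scaled relative graphs of discrete-time LTI systems: A frequency-domain approach,'' arXiv:2609.38272, 2026.
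\bibitem{wahlberg} B.~Wahlberg, M.~Barenthin Syberg, and H.~Hjalmarsson, ``Non-parametric methods for $L_2$-gain estimation using iterative experiments,'' \emph{Automatica}, vol.~46, 2010.
\bibitem{tu} S.~Tu, R.~Boczar, and B.~Recht, ``Minimax lower bounds for $\mathcal H_\infty$-norm estimation,'' arXiv:1809.10855, 2018.
\bibitem{simchowitz} M.~Simchowitz, A.~El Alaoui, and B.~Recht, ``Tight query complexity lower bounds for PCA via finite sample deformed Wigner law,'' arXiv:1804.01221, 2018.
\bibitem{derezinski} M.~Derezi\'nski, E.~N. Epperly, and R.~A. Meyer, ``The matrix-vector complexity of $Ax=b$,'' arXiv:2602.04842, 2026.
\bibitem{chen} C.~Chen and J.~Urschel, ``Estimating the numerical range with a Krylov subspace,'' arXiv:2411.19165, 2024.
\bibitem{hardt} M.~Hardt and E.~Price, ``The noisy power method: A meta algorithm with applications,'' in \emph{Advances in Neural Information Processing Systems}, 2014.
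\bibitem{halikias} D.~Halikias, M.~E. Hochstenbach, and A.~Townsend, ``Transpose-free linear algebra,'' arXiv:2606.01335, 2026.
\bibitem{willems} J.~C. Willems, ``Dissipative dynamical systems, part II: Linear systems with quadratic supply rates,'' \emph{Arch. Ration. Mech. Anal.}, vol.~45, 1972.
\bibitem{neretin} Y.~A. Neretin, ``Hua-type integrals over unitary groups and over projective limits of unitary groups,'' \emph{Duke Math. J.}, vol.~114, 2002.
\bibitem{carleman} T.~Carleman, ``Zur Theorie der linearen Integralgleichungen,'' \emph{Math. Z.}, vol.~9, 1921.
\end{thebibliography}

\end{document}
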